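\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{algo}{Algorithm}
\newtheorem{remark}{Remark}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\TR}{\mathrm{TR}}
\newcommand{\Dom}{\mathrm{Dom}}
\newcommand{\p}{\mathbf{p}}

\title{A short proof that path queries learn the transitive reduction\\ of a causal Bayes net}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Interventions reveal which variables of a system influence which others. Bello and Honorio showed that logarithmically many samples per single-vertex experiment suffice to recover the transitive reduction of a causal Bayesian network. For discrete networks, their proof first estimates every interventional distribution by the Dvoretzky--Kiefer--Wolfowitz inequality. We give a proof with no estimation stage. A spurious path and a missed edge both force a difference of two frequencies to overshoot its mean, so one application of Markov's inequality bounds both errors. The proof applies to the same algorithm under the same assumptions and requires fewer samples. We also cover continuous networks and the case of an unknown minimum causal effect.
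\end{abstract}

\section{Introduction}

\paragraph{Motivation.}
To find out whether one variable influences another, an experimenter can force the first to take different values and watch the second. Bello and Honorio \cite{BH} call this a \emph{path query}. Their main theorem \cite[Theorem~1]{BH} concerns a causal Bayesian network (CBN) on $n$ variables, each with at most $r$ values. It states that $O(\gamma^{-2}\ln(nr/\delta))$ samples per experiment determine the transitive reduction with probability at least $1-\delta$, where $\gamma$ is the smallest nonzero effect of a parent on a child. Our aim is to prove this from first principles in as few steps as possible.

\paragraph{Related work.}
Kocaoglu et al.\ \cite{KSB} recover the transitive reduction from multiple-vertex interventions, given independence tests. The finite-sample proof in \cite[Appendix~F.4]{BH} controls empirical distribution functions by the Dvoretzky--Kiefer--Wolfowitz (DKW) inequality \cite{DKW,Massart}. It converts this into an estimation lemma for probability mass functions (PMFs), and then derives a test for equality of PMFs from two triangle inequalities.

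Similar tests appear in later work on causal bandits. Lu et al.\ \cite{LMT} take the essential graph and the observational distribution as input. Konobeev et al.\ \cite{KEK} and Elahi et al.\ \cite{EGK} test ancestry by thresholding differences of empirical frequencies. The transitive closure guarantee of \cite{EGK} is the closest later result that we know. Both papers assume a minimum effect between ancestors and descendants, whereas \cite{BH} needs one only between parents and children. Panayiotou and \c{S}im\c{s}ek \cite{PS} give finite-sample guarantees for chain-reaction systems, and Mazaheri et al.\ \cite{MZU} recover the transitive closure under a relaxation of faithfulness.

\begin{remark}\label{rem:reading}
We follow the proof in \cite{BH} on two points. First, $m$ counts the samples for each value of the intervened variable, so a query uses at most $rm$ samples. Second, that proof analyzes the threshold $\gamma/4$, although the pseudocode \cite[Algorithm~5]{BH} prints $\gamma$. The threshold $\gamma$ can fail for every $m$ (Appendix~\ref{app:examples}). We treat every threshold in $(0,\gamma)$.
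\end{remark}

\paragraph{Contributions.}
We work directly with the differences of frequencies that the query compares to its threshold. The negative of such a difference is another such difference, so a single upper tail bound handles both kinds of error. This removes the DKW inequality, the estimation lemma and the equality test. Replacing DKW by Hoeffding's inequality in the original proof would remove only the first of these. Table~\ref{tab} compares the two proofs.

The algorithm and the two main statements are due to \cite{BH}, and our tools are classical. The exponential moment method is that of Bernstein and Chernoff \cite{Chernoff}, in the elementary form found in \cite[Chapter~1]{TV}. Hoeffding \cite{Hoeffding} already treated a difference of sample means as one sum. Proposition~\ref{prop:graph} goes back to \cite{AGU} and is also observed in \cite{BH}, and Proposition~\ref{prop:null} is standard. We prove each of these facts where it is needed.

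\begin{table}[ht]
\centering\small
\caption{The two proofs for discrete networks. Both use a union bound and Proposition~\ref{prop:graph}.}
\label{tab}
\begin{tabular}{@{}lll@{}}
\toprule
Step & Proof in \cite{BH} & This paper\\
\midrule
Probabilistic input & DKW with Massart's constant & Markov's inequality\\
Estimation of all PMFs & via distribution functions & not needed\\
Test for equality of PMFs & two triangle inequalities & not needed\\
No effect without a path & do-calculus or d-separation & sampling the ancestors\\
$m$ for threshold $\gamma/4$ & $128\gamma^{-2}\ln(2n^2r/\delta)$ & $32\gamma^{-2}\ln(n^2r^3/\delta)$\\
$m$ for threshold $\gamma/2$ & not analyzed & $8\gamma^{-2}\ln(n^2r^3/\delta)$\\
\bottomrule
\end{tabular}
\end{table}

\section{Preliminaries}

Let $G=(V,E)$ be a directed acyclic graph (DAG) on $V=\{1,\dots,n\}$. For any edge set $H$, write $H^+$ for the set of pairs $(i,j)$ such that $H$ contains a directed path of positive length from $i$ to $j$.

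A CBN on $G$ gives each variable $X_j$ a conditional distribution given its parents. A sample is generated by drawing the variables from these distributions, parents before children. The intervention $do(X_i=x)$ replaces the draw of $X_i$ by the constant $x$ and leaves the other conditional distributions unchanged \cite{Pearl}. When the domains $\Dom[X_j]$ are finite, $\p_{ij}^x$ denotes the PMF of $X_j$ under $do(X_i=x)$.

\begin{definition}[Transitive reduction]
An edge $(i,j)$ of a DAG is \emph{transitive} if a directed path with at least two edges also leads from $i$ to $j$. Deleting all transitive edges of $G$ gives its \emph{transitive reduction} $\TR(G)$.
\end{definition}

\subsection{Assumptions}

We work under the assumptions of \cite{BH}.

\begin{assumption}
Every variable can be observed and can be intervened on.
\end{assumption}

\begin{assumption}[Causal Markov]
The samples come from a CBN on $G$.
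\end{assumption}

\begin{assumption}[Faithfulness]\label{ass:faith}
Both before and after an intervention, the only independences are those implied by the graph.
\end{assumption}

For independences involving the intervened variable $X_i$, its value is understood to be chosen at random. We use only one instance of Assumption~\ref{ass:faith}: after this intervention, $X_i$ is not independent of any of its children.

\section{Algorithms and Sample Complexity}

We now describe the algorithm and state the results. All proofs are in Appendix~\ref{app:proofs}.

\subsection{Algorithm for Learning the Transitive Reduction}

\begin{algo}[{\cite[Algorithm~1]{BH}}]\label{alg:main}
Compute a query $\tilde Q(i,j)\in\{0,1\}$ for every ordered pair $i\ne j$, and let $H$ be the set of pairs with answer $1$. Return $\hat G=\TR(V,H)$, or report failure if $H$ has a cycle.
\end{algo}

The answers do not matter for pairs that are joined by a path but not by an edge.

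\begin{proposition}\label{prop:graph}
If $E\subseteq H\subseteq E^+$, then $(V,H)$ is a DAG and $\TR(V,H)=\TR(G)$.
\end{proposition}

\subsection{Noisy Path Query Algorithm}

The queries rest on the following fact.

\begin{proposition}\label{prop:null}
If $i\ne j$ and $(i,j)\notin E^+$, then no intervention $do(X_i=x)$ changes the distribution of $X_j$.
\end{proposition}

The samples within a query are independent. Different queries may share samples.

\paragraph{Discrete random variables.}
Here the query compares empirical PMFs.

\begin{algo}[{\cite[Algorithm~5]{BH}}, with threshold $\theta$]\label{alg:disc}
For each $x\in\Dom[X_i]$, draw $m$ samples of $X_j$ under $do(X_i=x)$, and let $\hat\p_{ij}^x$ be their empirical PMF. Answer $1$ if $\|\hat\p_{ij}^x-\hat\p_{ij}^{x'}\|_\infty>\theta$ for some $x,x'$, and $0$ otherwise.
\end{algo}

\begin{theorem}\label{thm:disc}
Consider a discrete CBN whose variables each take at most $r$ values, and let
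\[
\gamma=\min_{(i,j)\in E}\ \min_{x,x':\ \p_{ij}^x\ne\p_{ij}^{x'}}\ \|\p_{ij}^x-\p_{ij}^{x'}\|_\infty,
\]
with $\gamma=1$ if $E$ is empty. Let $\delta\in(0,1)$, $\theta\in(0,\gamma)$ and $t=\min(\theta,\gamma-\theta)$. If
\[
m\ \ge\ \frac{2}{t^2}\ln\frac{n^2r^3}{\delta},
\]
then Algorithm~\ref{alg:main}, with the queries of Algorithm~\ref{alg:disc}, satisfies $P(\hat G=\TR(G))\ge1-\delta$.
\end{theorem}

The case $\theta=\gamma/4$ is \cite[Theorem~1]{BH}. Since $n^2r^3/\delta<(2n^2r/\delta)^4$, our bound on $m$ is then smaller than the one derived there for all $n$, $r$ and $\delta$.

Intuitively, all differences of frequencies have mean $0$ when there is no path, while every edge has a difference with mean at most $-\gamma$. A spurious path needs a difference to rise from $0$ to above $\theta$. A missed edge needs one to rise from $-\gamma$ or less to at least $-\theta$. Either way, it rises by at least $t$.

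\paragraph{Continuous random variables.}
Call $Z$ \emph{$\sigma^2$-sub-Gaussian} if $\Ex e^{s(Z-\Ex Z)}\le e^{s^2\sigma^2/2}$ for all real $s$.

\begin{algo}[{\cite[Algorithm~6]{BH}}]\label{alg:cont}
Let $\hat\mu$ be the average of $m$ samples of $X_j$ under $do(X_i=z)$. Answer $1$ if $|\hat\mu|>1/2$, and $0$ otherwise.
\end{algo}

\begin{theorem}\label{thm:cont}
Let $\sigma>0$ and $\delta\in(0,1)$. Suppose that every $X_j$ is $\sigma^2$-sub-Gaussian with mean $0$. Suppose also that there is a value $z$ such that, for every $(i,j)\in E$, the variable $X_j$ under $do(X_i=z)$ is $\sigma^2$-sub-Gaussian with mean at least $1$ in absolute value. If $m\ge8\sigma^2\ln(2n^2/\delta)$, then Algorithm~\ref{alg:main}, with the queries of Algorithm~\ref{alg:cont}, satisfies $P(\hat G=\TR(G))\ge1-\delta$.
\end{theorem}

This is \cite[Theorem~2]{BH}. We include it for completeness, and its tail estimate is the same as in \cite{BH}. The statement there calls $\sigma^2$ a bound on the variances, while the proof uses it as a sub-Gaussian parameter. The distinction matters for Algorithm~\ref{alg:cont} (Appendix~\ref{app:examples}), so we treat a plain variance bound separately below.

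\section{Extensions}

\paragraph{Unknown minimum causal effect.}
The threshold can be chosen without knowing $\gamma$. Moreover, it suffices that each non-transitive edge has one pair of values with a large effect.

\begin{corollary}\label{cor:unknown}
In a discrete CBN, suppose that $\gamma_*\in(0,1]$ satisfies $\max_{x,x'}\|\p_{ij}^x-\p_{ij}^{x'}\|_\infty\ge\gamma_*$ for every edge $(i,j)$ of $\TR(G)$. Run Algorithms~\ref{alg:main} and~\ref{alg:disc} with $\theta=\sqrt{(2/m)\ln(n^2r^3/\delta)}$. If $m\ge8\gamma_*^{-2}\ln(n^2r^3/\delta)$, then $P(\hat G=\TR(G))\ge1-\delta$.
\end{corollary}

\paragraph{Bounded variances.}
The usual majority vote \cite{JVV} removes the assumption on the tails.

\begin{proposition}\label{prop:var}
In Theorem~\ref{thm:cont}, replace ``$\sigma^2$-sub-Gaussian'' by ``of variance at most $\sigma^2$''. The conclusion holds if each query is the majority of $b=\lceil\log_2(n^2/\delta)\rceil$ independent runs of Algorithm~\ref{alg:cont}, each with $\lceil64\sigma^2\rceil$ samples.
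\end{proposition}

\section{Future Work}

We have not treated the second stage of \cite{BH}, which finds the transitive edges by also intervening on known parents. There our union bound would range over all joint values of those parents, which adds a term proportional to the number of parents to $m$. It would be interesting to find an equally short analysis of a sequential test that avoids this term.

\appendix

\section{Examples}\label{app:examples}

These examples explain how we read the statements of \cite{BH}. The proofs do not use them.

\paragraph{The threshold must be below $\gamma$.}
Let $X_1$ be a fair bit. Let $X_2=0$ when $X_1=0$, and let $X_2$ be a fresh fair bit when $X_1=1$. Then $\gamma=1/2$, and the distance computed by the query $(1,2)$ is the fraction of heads in $m$ fair tosses. By symmetry, the threshold $\theta=\gamma$ misses the edge with probability at least $1/2$ for every $m$.

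\paragraph{A variance bound is not enough for Algorithm~\ref{alg:cont}.}
Fix $m\ge2$ and take two isolated nodes. Let $X_1$ be standard normal. Let $X_2$ be a standard normal plus an independent jump, which equals each of $\pm m$ with probability $1/(2m^2)$ and is $0$ otherwise. Then $X_2$ is sub-Gaussian, with mean $0$ and variance $2$. With probability at least $1/(2m)$, exactly one of $m$ samples contains a jump. Given this, $|\hat\mu|\ge1$ with probability at least $1/2$. The worst-case error probability is therefore at least $1/(4m)$.

\section{Detailed Proofs}\label{app:proofs}

The first three subsections form the complete proof of Theorem~\ref{thm:disc}.

\subsection{Proof of Proposition~\ref{prop:graph}}

\begin{proof}
We have $E^+\subseteq H^+\subseteq(E^+)^+=E^+$, so $H^+=E^+$ and $H$ is acyclic. A pair $(i,j)$ is an edge of the transitive reduction of a DAG exactly when $j$ is reachable from $i$, but not through any third vertex. This condition depends only on reachability, so the two reductions agree.
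\end{proof}

\subsection{Proof of Proposition~\ref{prop:null}}

\begin{proof}
To generate $X_j$, it suffices to draw its ancestors and then $X_j$ itself. The variable $X_i$ is not among these, so the procedure is the same with or without the intervention.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:disc}}

\begin{proof}
A \emph{contrast} of the query $(i,j)$ is a coordinate $D$ of one of the vectors $\hat\p_{ij}^x-\hat\p_{ij}^{x'}$ with $x\ne x'$. There are at most $n^2r^3$ contrasts in all. Exchanging $x$ and $x'$ negates $D$. Hence a query answers $1$ exactly when one of its contrasts is above $\theta$, or equivalently when one is below $-\theta$.

Fix a contrast $D$, and pair the samples taken under $x$ with those taken under $x'$. Then $m(D-\Ex D)$ is a sum of $m$ independent copies of $Y=A-B-\Ex(A-B)$, where $A$ and $B$ are independent indicators. Thus $\Ex Y=0$ and $\Ex Y^2\le\frac14+\frac14$, and $|tY|\le1$ because $t\le\gamma/2\le1/2$. The exponential series gives $e^u\le1+u+u^2$ for $|u|\le1$. By Markov's inequality,
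\begin{equation}\label{eq:tail}
P(D\ge\Ex D+t)\ \le\ e^{-mt^2}\bigl(\Ex e^{tY}\bigr)^m\ \le\ e^{-mt^2}\Bigl(1+\frac{t^2}{2}\Bigr)^m\ \le\ e^{-mt^2/2}\ \le\ \frac{\delta}{n^2r^3}.
\end{equation}
So with probability at least $1-\delta$, every contrast satisfies $D<\Ex D+t$. Assume that this holds.

If $(i,j)\notin E^+$, every contrast of the query has mean $0$ by Proposition~\ref{prop:null}. All of them are then below $t\le\theta$, and the answer is $0$.

If $(i,j)\in E$, the PMFs $\p_{ij}^x$ are not all equal. Otherwise $X_j$ would be independent of its intervened parent $X_i$, contrary to Assumption~\ref{ass:faith}. By the definition of $\gamma$, some contrast therefore has $\Ex D\le-\gamma$. It satisfies $D<t-\gamma\le-\theta$, and the answer is $1$.

Thus $E\subseteq H\subseteq E^+$, and Proposition~\ref{prop:graph} gives $\hat G=\TR(G)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:cont}}

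\begin{proof}
Consider a query with $(i,j)\in E$ or $(i,j)\notin E^+$. By the hypotheses and Proposition~\ref{prop:null}, its samples are $\sigma^2$-sub-Gaussian, and their mean $\mu$ satisfies $|\mu|\ge1$ or $\mu=0$, respectively. A wrong answer therefore requires $|\hat\mu-\mu|\ge1/2$. Markov's inequality for $e^{sm(\hat\mu-\mu)}$ with $s=\pm1/(2\sigma^2)$ bounds this probability by $2e^{-m/(8\sigma^2)}\le\delta/n^2$. A union bound and Proposition~\ref{prop:graph} finish the proof.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:unknown}}

\begin{proof}
Put $t=\theta$. Then $t\le\gamma_*/2\le1/2$, and \eqref{eq:tail} holds. Let $R$ be the edge set of $\TR(G)$. Each edge of $R$ has a contrast with mean at most $-\gamma_*$, so the proof of Theorem~\ref{thm:disc} gives $R\subseteq H\subseteq E^+$ with probability at least $1-\delta$. A longest path between two vertices contains no transitive edge, so $R^+=E^+$. Now apply Proposition~\ref{prop:graph} to $(V,R)$, which is its own transitive reduction.
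\end{proof}

\subsection{Proof of Proposition~\ref{prop:var}}

\begin{proof}
Let $(i,j)\in E$ or $(i,j)\notin E^+$. As above, a wrong run requires $|\hat\mu-\mu|\ge1/2$, which has probability at most $1/16$ by Chebyshev's inequality. However ties are broken, a wrong majority requires at least $b/2$ wrong runs. Summing over the possible sets of wrong runs bounds its probability by $2^b\,16^{-b/2}=2^{-b}\le\delta/n^2$. A union bound and Proposition~\ref{prop:graph} finish the proof.
\end{proof}

\end{document}
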